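# How Fast Can a Smooth Stateless Algorithm Forget? Tight Bounds for Positive Linear Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the stateless model of Awerbuch and Khandekar, each variable of a packing or covering LP belongs to an agent that sees the current loads of its own constraints and remembers nothing else. The system as a whole may still remember: in their algorithm, the starting point can affect the allocation forever. We ask how fast a stateless algorithm can *forget*. Its forgetting time is at most $T$ if all runs on an instance approach one $(1+\epsilon)$-approximate solution at rate $e^{-t/T}$.

We answer this for deterministic, anonymous, synchronous algorithms with a smooth update rule. For packing LPs with $m$ constraints, $n\ge100$ variables and width $W\ge 8$, and for $\epsilon\le1/200$, the optimal forgetting time is

$$\Theta\!\left(\frac{\ln n\cdot\ln(mW)}{\epsilon^2}\right).$$

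The same holds for covering, with $m$ and $n$ exchanged. The lower bound assumes nothing about monotonicity, step sizes or the size of derivatives. Statelessness is its cause: for packing, one extra real register per agent reduces the forgetting time to the square root of this bound.

Our packing rule also has an explicit bound from every starting point. Each variable and each dual price reaches inverse-polynomial accuracy in $\mathrm{poly}(\ln(mnW)/\epsilon)$ rounds, and the effect of arbitrary faults decays exponentially with distance.

**Keywords:** stateless algorithms, packing and covering, linear convergence, lower bounds

## 1. INTRODUCTION

A distributed system that runs indefinitely should recover from whatever happened to it earlier. Awerbuch and Khandekar [3] pursued this goal for positive linear programs by removing memory from the agents. They proved that the objective value recovers in polylogarithmically many rounds, and they listed local adjustment to changes among the benefits of the model.

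The objective value says little about an individual agent. On the program $\max\{x_1+x_2 \mid x_1+x_2\le1\}$, every point with $x_1+x_2=1$ is a fixed point of their algorithm. An agent that once lost its share may never regain it. A bound on the objective also does not say when each variable settles, or how far a disturbance travels.

We ask whether memoryless agents can form a system that forgets its past, and how quickly. The question has a tight answer in all four parameters $m,n,W,\epsilon$.

### 1.1 The model

**Packing and covering.** Fix $m,n,W$ and $0<\epsilon\le1/2$. An *instance* is a matrix $A$ with at most $m$ rows, at most $n$ columns, no zero row or column, and all non-zero entries in $[1,W]$. This is the normal form of [3]. The two programs are

$$\max\{\mathbb 1\cdot x\mid Ax\le\mathbb 1,\ x\ge0\},\qquad \min\{\mathbb 1\cdot y\mid A^\top y\ge\mathbb 1,\ y\ge0\},$$

and OPT is their common value. The *load* of packing constraint $i$ is $\ell_i=A_ix$.

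**Stateless algorithms.** A stateless packing algorithm is a non-negative function $F$, which may depend on $m,n,W,\epsilon$. In each round all agents simultaneously set

$$x_j\leftarrow F\big(x_j;\ (A_{ij},\ell_i)_{i:A_{ij}\ne0}\big).$$

Agents and constraints have no identifiers. The algorithm is *smooth* if:

- $F$ is continuous; and
- its partial derivatives in $x_j$ and in the loads exist and are jointly continuous near every input that an agent with $x_j>0$ receives at a feasible fixed point of some instance.

As in [11], the purpose of smoothness is to exclude rules that hide memory in the digits of $x_j$.

**Forgetting time.** An algorithm has *forgetting time at most $T$* if every instance has a feasible $(1+\epsilon)$-approximate solution $\hat x$ and a constant $C$ such that

$$\|x(t)-\hat x\|_1\le Ce^{-t/T}\quad\text{for all $t$ and all feasible } x(0). \tag{1}$$

We call $\hat x$ the *limit* of the instance. The constant $C$ is unrestricted, which strengthens the lower bound. For our main algorithm it is small and explicit.

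In the covering model, agent $i$ controls $y_i$ and sees the pairs $(A_{ij},A_j^\top y)$ for its constraints $j$. The definitions are the same, except that starting points must also satisfy $y\le2\cdot\mathbb 1$.

### 1.2 Existing work

| Algorithm | Extra memory | Rounds to a $(1+\epsilon)$-approximation | Forgetting time |
|---|---|---|---|
| [3] | none | $\tilde O(L^4/\epsilon^5)$ | infinite |
| [1], see also [7] | none | $\tilde O(L^2/\epsilon^2)$ | infinite |
| [6] | yes | $O(L^2/\epsilon)$ matrix-vector products | not defined (fixed start) |
| Theorem 2.1 | none | $\tilde O(L^2/\epsilon^2)$ | $O(L^2/\epsilon^2)$ |
| Theorem 2.3 | one register | no bound claimed | $O(L/\epsilon)$ |

**Figure 1: Algorithms for packing LPs. Here $L=\ln(mnW/\epsilon)$.**

**Algorithms.** Allen-Zhu and Orecchia [1] improved on [3] for synchronous rounds. Their update preserves the ratio of two variables with equal columns, so it does not forget. The stateless $\alpha$-fair algorithm of Marašević, Stein and Zussman [9], like that of [3], has a dead zone in which agents do not move. Diakonikolas and Orecchia [7] obtain primal and dual solutions in $\tilde O(1/\epsilon^2)$ rounds, the dual by averaging over time. Diakonikolas and Kornowski [6] recently reached $\tilde O(1/\epsilon)$ with a stateful parallel algorithm, and proved a nearly matching lower bound for deterministic matrix-vector algorithms. These convergence bounds concern objective values.

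With stored executions and long messages, a local algorithm can be made to forget in finite time [4]. The present model offers neither resource. We know of no earlier width-independent rate for the convergence of individual variables in this model, and of no lower bound that separates it from the same model with memory.

**Sources of our techniques.** The undamped form of our update is, up to normalization, Arimoto's iteration for random coding exponents [2]. The penalty $\ell^{p+1}$ and the function $x^{1-\alpha}$ both appear in [7]. That $\alpha$-fair packing with small $\alpha$ is close to the LP is shown in [9].

Linear convergence through a contracting Kullback–Leibler potential is known for Fisher markets [12, 5], and under relative smoothness and strong convexity [8]. A direct use of [8] pays for the largest gradient, which here can be of order $mW$. Lemmas 3.3 and 3.4 avoid that factor. Theorem 2.3 uses Nesterov's momentum [10].

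The closest lower bound is that of Olshevsky and Tsitsiklis [11] for smooth memoryless averaging. We borrow their step of linearizing at a fixed point. In their problem the fixed point is prescribed and the delay comes from a long path. Here the algorithm chooses its fixed points, and the hard instances have constant diameter.

## 2. OUR RESULTS AND TECHNIQUES

**Main results.** Set

$$\alpha=\frac{\epsilon}{4\ln(2n)},\qquad p=\frac{4\ln(2mW)}{\epsilon},\qquad \tau=1+\frac p\alpha=1+\frac{16\ln(2n)\ln(2mW)}{\epsilon^2}.$$

Let $\theta=1-1/\tau$, $\delta=e^{-\tau}$ and $w_j=1/(2n\max_iA_{ij})$.

> In every round, each agent $j$ does the following.
>
> 1. Compute $g_j=\sum_iA_{ij}\ell_i^{\,p}$ and $\bar x_j=x_j/\max\{\delta,\ g_j^{1/p}\}$.
> 2. Set $x_j\leftarrow\max\{\delta,\ w_j^{1-\theta}\,\bar x_j^{\,\theta}\}$.

**Figure 2: The packing algorithm.**

**THEOREM 2.1.** *The algorithm in Figure 2 is smooth and stateless. From any $x(0)\ge0$, the point $x(t)$ is feasible for all $t\ge1$. There is a feasible $\hat x$, depending only on the instance, such that for all $t\ge2$,*

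$$\|x(t)-\hat x\|_1\le3\sqrt\tau\,e^{-t/(2\tau)}\cdot\mathrm{OPT}.$$

*The prices $y_i(t)=e^{\epsilon/4}\ell_i(t)^p$ converge at the same rate to a feasible covering solution $\hat y$, and $\mathbb 1\cdot\hat y\le(1+3\epsilon/4)\,\mathbb 1\cdot\hat x$.*

Thus the forgetting time is at most $2\tau$, and every iterate after $O(\tau\ln\tau)$ rounds is $(1+\epsilon)$-approximate.

**THEOREM 2.2.** *Let $\epsilon\le1/200$, $n\ge100$, $W\ge8$ and $m\ge1$. If a smooth stateless packing algorithm has forgetting time at most $T$, then*

$$T\ge\frac{\ln(n/40)\,\ln(mW)}{4000\,\epsilon^2}.$$

**THEOREM 2.3.** *If each agent may keep one extra private real number, then there is a smooth packing algorithm with forgetting time at most $\sqrt\tau$. It maintains feasibility, and (1) holds uniformly over the initial contents of the registers.*

**THEOREM 2.4.** *There is a smooth stateless covering algorithm with forgetting time $O(\ln(2m)\ln(2nW)/\epsilon^2)$. Theorem 2.2 holds for covering, with $m$ and $n$ exchanged.*

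Theorem 2.2 concerns forgetting. It does not bound the time to first reach a good objective value. In Theorems 2.3 and 2.4 we give no explicit bound on the constant $C$.

**Local adjustment.** Call two agents adjacent if they share a constraint. Since Theorem 2.1 allows every starting point, it confines even faults that never stop.

**COROLLARY 2.5.** *Let $2\le d\le t$. Suppose that during the $d$ rounds ending at time $t$, all agents within distance $d$ of $j$ follow Figure 2, and their constraints are those of $A$. The other constraints may change, and the other agents may take arbitrary non-negative values. Then*

$$|x_j(t)-\hat x_j|\le3n\sqrt\tau\,e^{-d/(2\tau)},$$

*where $\hat x$ is the limit of $A$.*

PROOF. Information moves one step per round. Hence $x_j(t)$ is the value that $j$ would have after $d$ undisturbed rounds on $A$, started from $x(t-d)$. Apply Theorem 2.1 with $\mathrm{OPT}\le n$. □

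**Intuition.** Both $\bar x$ and $w$ are feasible, and a round takes their weighted geometric mean. The weight $1/\tau$ on $w$ erases that fraction of the past. We show that the move from $x$ to $\bar x$ does not undo this progress, as measured by a suitable potential.

For the lower bound, consider a single constraint. At rest its load lies in $[1-\epsilon,1]$. That load must tell the agents, to within a factor $e^{O(\epsilon)}$, which coefficients are competitive. A typical coefficient is therefore competitive on a range of loads of length only $O(\epsilon^2/\ln W)$.

An agent does not know how many rivals it has. So within this short range, its resting share must vary from about $1/n$ to a constant. Its logarithm has slope $\Omega(\ln n\ln W/\epsilon^2)$ as a function of the load. If each agent moves a fraction $\gamma$ of the way to its resting value per round, the agents together respond to an error in the load with a gain of $\gamma$ times this slope. Stability requires the gain to be $O(1)$. Duplicating constraints replaces $W$ by $mW$.

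**Organization.** Sections 3 to 6 prove the four theorems in order. Section 7 lists open questions.

## 3. PROOF OF THEOREM 2.1

We have $\tau>31$, $\alpha<1/5$ and $\theta/p=(1-\theta)/\alpha$. Also $\ln(2mW)/\alpha\le\tau/8$, $\ln(4nW)\le\tau/22$ and $\ln\tau\le\tau/e$. Adding these three bounds gives

$$\delta<\frac{(2mW)^{-1/\alpha}}{4nW\tau}. \tag{2}$$

A prime denotes the value after one round. Let $K=\{x\mid x\ge\delta\mathbb 1,\ Ax\le\mathbb 1\}$.

### 3.1 Preliminaries

**LEMMA 3.1.** *For every $x\ge0$ we have $x'\in K$, and in fact $Ax'\le(1-\frac1{4\tau})\mathbb 1$. If $x\in K$, then*

$$x_j'=w_j^{1-\theta}\big(x_jg_j^{-1/p}\big)^\theta>\delta. \tag{3}$$

PROOF. If $A_{ij}\ne0$, then $g_j^{1/p}\ge\ell_i$. Hence $A_i\bar x\le A_ix/\ell_i=1$ when $\ell_i>0$, and $A_i\bar x=0$ otherwise. Also $A_iw\le1/2$. The AM–GM inequality and (2) give

$$A_ix'\le nW\delta+\theta+\frac{1-\theta}2\le1-\frac1{4\tau}.$$

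If $x\in K$, then $g_j^{1/p}\ge x_j\ge\delta$ and $g_j\le mW$. By (2) again,

$$w_j^{1-\theta}\bar x_j^{\,\theta}\ge\delta^\theta\big(w_j(mW)^{-1/\alpha}\big)^{1-\theta}>\delta.\qquad□$$

By Brouwer's theorem there is a fixed point $\hat x\in K$. Hats denote values at this point. At any fixed point both maxima in Figure 2 are attained strictly by their second argument, so the algorithm is smooth. Equation (3) gives $\hat g_j=(w_j/\hat x_j)^\alpha$. Define

$$Z=\sum_i\hat\ell_i^{\,p+1}=\sum_j\hat x_j\hat g_j,\qquad \hat y_i=e^{\epsilon/4}\hat\ell_i^{\,p}.$$

**LEMMA 3.2.** *We have $\hat g_j\ge e^{-\epsilon/4}$ for all $j$, so $A^\top\hat y\ge\mathbb 1$. Moreover $Z\le\mathrm{OPT}$ and $\mathbb 1\cdot\hat y\le(1+3\epsilon/4)\,\mathbb 1\cdot\hat x$.*

PROOF. Feasibility gives $\hat x_j\le2nw_j$, so $\hat g_j\ge(2n)^{-\alpha}=e^{-\epsilon/4}$.

Put $X=\mathbb 1\cdot\hat x$ and $Y=\mathbb 1\cdot\hat y$. Then $X\le\mathrm{OPT}\le Y$. Since $w$ is feasible, Hölder's inequality gives

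$$Z=\sum_jw_j^\alpha\hat x_j^{1-\alpha}\le\mathrm{OPT}^\alpha X^{1-\alpha}\le\min\{\mathrm{OPT},\ Y^\alpha X^{1-\alpha}\}.$$

Let $P=\sum_i\hat\ell_i^{\,p}=e^{-\epsilon/4}Y$. As $\mathrm{OPT}\ge1/W$, we have $P\ge1/(2W)$. The power mean inequality gives $Z\ge P(P/m)^{1/p}\ge e^{-\epsilon/2}Y$. Therefore $(Y/X)^{1-\alpha}\le e^{\epsilon/2}$, and $Y/X\le e^{5\epsilon/8}\le1+3\epsilon/4$. □

### 3.2 The potential

Draw a random row $I$ and column $J$ with

$$\Pr[I=i,\ J=j]=\hat\ell_i^{\,p}A_{ij}\hat x_j/Z.$$

For $x\in K$, consider the ratios $r_j=x_j/\hat x_j$, $\rho_i=\ell_i/\hat\ell_i$ and $h_j=g_j/\hat g_j$. The definitions and (3) give

$$\rho_I=\mathbb E[r_J\mid I],\qquad h_J=\mathbb E[\rho_I^p\mid J],\qquad r_j'=\big(r_jh_j^{-1/p}\big)^\theta. \tag{4}$$

Our potential is

$$\Phi(x)=-\mathbb E\ln r_J.$$

The next lemma says that a single round normalizes the prices, whatever they were before.

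**LEMMA 3.3.** *For every $x\in K$, we have $\mathbb E[(\rho_I')^p]\le1$.*

PROOF. Let $\sigma_I=\mathbb E[r_Jh_J^{-1/p}\mid I]$. Conditional Hölder gives $\sigma_I^p\le\rho_I^{p-1}\,\mathbb E[r_J/h_J\mid I]$. Jensen's inequality gives both

$$\mathbb E[\rho_I^{p-1}\mid J]\le h_J^{1-1/p}\qquad\text{and}\qquad h_J^{-1/p}\le\mathbb E[1/\rho_I\mid J].$$

Using these three bounds in turn,

$$\mathbb E\,\sigma_I^p\le\mathbb E\big[\rho_I^{p-1}r_J/h_J\big]\le\mathbb E\big[r_Jh_J^{-1/p}\big]\le\mathbb E[r_J/\rho_I]=1.$$

By concavity of $u\mapsto u^\theta$ we have $\rho_I'\le\sigma_I^\theta$, and then $\mathbb E[(\rho_I')^p]\le(\mathbb E\,\sigma_I^p)^\theta\le1$. □

**LEMMA 3.4 (POTENTIAL CONTRACTION).** *If $x\in K$ and $\mathbb E\rho_I^p\le1$, then*

$$\Phi(x')\le\theta\,\Phi(x)\qquad\text{and}\qquad \mathbb E(\sqrt{r_J}-1)^2\le\Phi(x).$$

PROOF. By (4), $\Phi(x')=\theta\,\Phi(x)+\frac\theta p\,\mathbb E\ln h_J$. The last term is non-positive, since $\mathbb E\ln h_J\le\ln\mathbb Eh_J=\ln\mathbb E\rho_I^p\le0$.

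Next, $\mathbb Er_J=\mathbb E\rho_I\le1$. Take expectations in the inequality $(\sqrt r-1)^2\le r-1-\ln r$. □

### 3.3 Convergence of the dynamics

We have $x(1)\in K$, so Lemma 3.4 applies to $x(t)$ for all $t\ge2$. On $K$ we have $\Phi\le\ln(1/\delta)=\tau$. Thus $\Phi(x(t))\le\tau\theta^{t-2}$. For $x=x(t)$, Lemmas 3.2 and 3.4 give

$$\sum_j\big(\sqrt{x_j}-\sqrt{\hat x_j}\big)^2=Z\cdot\mathbb E\big[(\sqrt{r_J}-1)^2/\hat g_J\big]\le2\tau\theta^{t-2}\,\mathrm{OPT}.$$

Both points are feasible, so $\sum_j(\sqrt{x_j}+\sqrt{\hat x_j})^2\le4\,\mathrm{OPT}$. By Cauchy–Schwarz,

$$\|x(t)-\hat x\|_1\le\sqrt{8\tau\theta^{t-2}}\cdot\mathrm{OPT}\le3\sqrt\tau\,e^{-t/(2\tau)}\cdot\mathrm{OPT}.$$

Finally, all loads are at most 1, so $\|y(t)-\hat y\|_\infty\le2pW\|x(t)-\hat x\|_1$. This proves Theorem 2.1. □

## 4. PROOF OF THEOREM 2.2

Fix a smooth stateless algorithm $F$ satisfying (1). Put $\gamma=1-e^{-1/T}\ge1/(T+1)$ and $\kappa=7\epsilon$.

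### 4.1 Preliminaries

A *$k$-instance* has $k\le m$ identical rows $\sum_ja_jx_j\le1$. Write $z_j=a_jx_j$, so that the common load is $\ell=\sum_jz_j$. The *share* of agent $j$ is $s_j=z_j/\ell$. A round maps $z_j$ to $f_k(z_j,\ell,a_j)$, where

$$f_k(z,\ell,a)=a\cdot F\big(z/a;\ (a,\ell),\dots,(a,\ell)\big)$$

and the pair $(a,\ell)$ occurs $k$ times.

**LEMMA 4.1.**

*(a) The limit of an instance is its only feasible fixed point. It depends continuously on the non-zero entries, and gives equal values to equal columns.*

*(b) At the limit of a $k$-instance, $\ell\in[1-\epsilon,1]$. If agents with coefficient $a$ hold a total share of at least $1/6$, then $a<e^\kappa\min_ja_j$.*

*(c) If the limit of a $k$-instance is strictly positive, the Jacobian of a round at the limit has spectral radius at most $1-\gamma$.*

PROOF. (a) The limit is fixed because $F$ is continuous. Any feasible fixed point is a start that never moves, so it equals the limit. If instances $A^{(q)}$ tend to $A$, every accumulation point of their limits is a feasible fixed point of $A$. Since the limits are bounded, this gives continuity. For the last claim, start from $x=0$.

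(b) Let $a_{\min}=\min_ja_j$. Then $\mathrm{OPT}=1/a_{\min}$, so $\ell\sum_js_j\,a_{\min}/a_j\ge1-\epsilon$. Hence $\ell\ge1-\epsilon$ and $\sum_js_j(1-a_{\min}/a_j)\le\epsilon$. A share of $1/6$ forces $a_{\min}/a\ge1-6\epsilon>e^{-\kappa}$.

(c) Suppose not. Choose $\lambda$ strictly between $1-\gamma$ and the spectral radius, and different from the modulus of every eigenvalue. Split the space into invariant subspaces $E^+\ne0$ and $E^-$, for the eigenvalues of modulus above and below $\lambda$. For suitable norms and some $\eta>0$, the Jacobian multiplies norms by at least $\lambda+\eta$ on $E^+$ and by at most $\lambda-\eta$ on $E^-$.

For $v=x-\hat x$, put $\|v\|=\max\{\|v^+\|,\|v^-\|\}$. In a small ball, the non-linear part of a round has norm at most $\eta\|v\|$. There, $\|v^+\|\ge\|v^-\|$ implies

$$\|(v')^+\|\ge\lambda\|v\|\ge\|(v')^-\|.$$

So a run with $v(0)\in E^+$ that stays in the ball satisfies $\|v(t)\|\ge\lambda^t\|v(0)\|$.

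Feasible starts close enough to $\hat x$ do stay in the ball: use (1) for large $t$, and continuity for the finitely many other rounds. For small non-zero $v\in E^+$, one of $\hat x\pm v$ is feasible, since the rows are identical and $\hat x>0$. The run from that point contradicts (1). □

Call $(s,\ell,a)$ a *$k$-rest state* if $s,\ell\in(0,1]$, $a\in[1,W]$ and $f_k(s\ell,\ell,a)=s\ell$. We will repeatedly use the following consequence of Lemma 4.1(a).

> **Assembly.** Any collection of at most $n$ $k$-rest states, with a common load and with shares summing to 1, is the limit of the $k$-instance with those coefficients.

Let $L_k(a)$ be the limit load of the $k$-instance with two agents of coefficient $a$. This is a continuous function with values in $[1-\epsilon,1]$. By symmetry and assembly,

$$(1/2,\ell,a)\text{ is a $k$-rest state}\iff\ell=L_k(a). \tag{5}$$

Let $U=[3/2,\ W/2]$ and $R=[2/n,\ 1/20]$.

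### 4.2 Rest states

We first show that every small share is available at each load $L_k(a)$. This lets us complete partial collections of rest states to whole instances.

**LEMMA 4.2.** *For every $a\in U$ and $s\in[2/n,1/6]$, there is a $k$-rest state $(s,L_k(a),b)$.*

PROOF. Let $N=\lceil1/(6s)\rceil$, so that $Ns\in[1/6,1/3]$. Take three groups $q=0,1,2$ of $1$, $N$ and $1$ agents. Give them the target shares

$$S^*=(1/2,\ Ns,\ 1/2-Ns),$$

each of which is at least $1/6$.

For $u\in[0,\kappa]^3$, give group $q$ the coefficient $ae^{u_q-u_0}\in[1,W]$, and let $S_q(u)$ be its total share at the limit. Map $u$ to the point of the cube nearest to $u+S(u)-S^*$. This map is continuous, so it has a fixed point $u$.

Suppose that $S(u)\ne S^*$. Then some group exceeds its target and has $u_q=\kappa$, while another falls short and has $u_{q'}=0$. This contradicts Lemma 4.1(b), so $S(u)=S^*$.

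The agent in group 0 has coefficient $a$ and share $1/2$. By (5) the load is $L_k(a)$. Each agent in group 1 has share $s$. □

**LEMMA 4.3.** *Let $a\in U$, and let $(s,\ell,b)$ be a $k$-rest state with $\ell=L_k(a)$ and $s\in R$. Then $|\ln(b/a)|<\kappa$. Moreover, at $(s\ell,\ell,b)$,*

$$|\partial_zf_k|\le1-\gamma\qquad\text{and}\qquad|\partial_\ell f_k|\le6s.$$

PROOF. Take the state $(1/2,\ell,a)$ and $\lceil1/(6s)\rceil$ copies of $(s,\ell,b)$. The remaining share lies in $[17/60,1/3]$. Fill it with two equal states from Lemma 4.2, and assemble. The coefficients $a$ and $b$ each hold a share of at least $1/6$, so Lemma 4.1(b) gives $|\ln(b/a)|<\kappa$. This also shows that the given state occurs at a feasible fixed point, so smoothness applies to it.

For the derivatives we assemble a second instance. Take $N=\lfloor0.9/s\rfloor$ copies of the given state, so that $Ns\in[0.85,0.9]$. Add three copies of a state from Lemma 4.2 with share $\tilde s=(1-Ns)/3\in R$. There are at most $0.45n+3\le n$ agents.

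Let $(\lambda,\mu)$ and $(\tilde\lambda,\tilde\mu)$ be the values of $(\partial_zf_k,\partial_\ell f_k)$ in the two groups. In the coordinates $z$, the Jacobian has entries $\lambda_j\mathbf 1[j=j']+\mu_j$, where $(\lambda_j,\mu_j)$ is the pair for agent $j$. The difference of two unit vectors in one group is an eigenvector, with eigenvalue $\lambda$ or $\tilde\lambda$. Lemma 4.1(c) gives $|\lambda|,|\tilde\lambda|\le1-\gamma$.

The vectors that are constant on each group form an invariant plane. The trace on this plane is $\lambda+N\mu+\tilde\lambda+3\tilde\mu$, and has absolute value at most 2. Hence

$$N|\mu|\le4+3|\tilde\mu|. \tag{6}$$

Let $B$ be the maximum of $|\partial_\ell f_k|/s$ over all $k$-rest states with load $\ell$ and share in $R$. It exists because these states form a compact set on which the derivative is continuous. Apply (6) to a maximizer. This gives $0.85B\le4+0.15B$, so $B<6$. □

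### 4.3 Separation of the loads

Let $\Delta=\gamma\ln(n/40)/16$.

**LEMMA 4.4.** *If $a,\tilde a\in U$ and $|\ln(a/\tilde a)|\ge2\kappa$, then $|L_k(a)-L_k(\tilde a)|\ge\Delta$.*

PROOF. Suppose not. By Lemma 4.2, take a rest state $(s_0,L_k(a),b)$, where $s_0$ is the geometric mean of the endpoints of $R$. Keep $b$ fixed and move $\ell$ from $L_k(a)$ to $L_k(\tilde a)$. All intermediate loads belong to $L_k(U)$.

While the share stays in $R$, Lemma 4.3 and the implicit function theorem continue the solution $z(\ell)$ of $f_k(z,\ell,b)=z$. For $s=z/\ell$ they give

$$\left|\frac{d\ln s}{d\ell}\right|\le\frac{|\partial_\ell f_k|}{(1-\partial_zf_k)\,s\ell}+\frac1\ell\le\frac{6/\gamma+1}{\ell}\le\frac8\gamma.$$

So $\ln s$ changes by less than $8\Delta/\gamma=\frac12\ln(n/40)$, and the share cannot reach an endpoint of $R$. Nor can the continuation stop early: the curve is Lipschitz, so its endpoint is a rest state, where the implicit function theorem applies again.

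We obtain rest states with coefficient $b$ and shares in $R$ at both loads. By Lemma 4.3, $|\ln(b/a)|<\kappa$ and $|\ln(b/\tilde a)|<\kappa$. This contradicts the hypothesis. □

The next lemma links different values of $k$.

**LEMMA 4.5.** *Let $2k\le m$.*

*(a) If $L_k(a)=L_{2k}(b)$, then $|\ln(2b/a)|<\kappa$.*

*(b) There is $b_{2k}\in[2e^{-\kappa},2e^\kappa]$ with $L_{2k}(b_{2k})=L_k(4)$.*

PROOF. Take two blocks of $k$ rows. One long agent has coefficient $b$ in all rows. Each block also has its own short agent, with coefficient $a$.

In the run from $0$ the two short agents always agree. So at the limit all rows have the same load $\ell$. If $s$ is the long agent's share, the value is $\ell\,(s/b+2(1-s)/a)$, while $\mathrm{OPT}=\max\{1/b,2/a\}$. The computation in Lemma 4.1(b) therefore applies, with coefficients $b$ and $a/2$.

Under the hypothesis of (a), equation (5) gives a feasible fixed point with $s=1/2$. It is the limit, and (a) follows.

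For (b), fix $a=4$. Then $s>5/6$ at $b=2e^{-\kappa}$, and $s<1/6$ at $b=2e^\kappa$. By continuity, $s=1/2$ at some intermediate $b$. Now apply (5) to the long agent and to a short agent. □

We can now prove the theorem. Let $k^*$ be the largest power of two that is at most $m$, and put $b_1=2$. For each $k=1,2,4,\dots,k^*$, follow $L_k(a)$ as $a$ increases from $b_k$ to $4$. For $k=k^*$, continue up to $W/2$. Parametrize these pieces by $\ln a$ and concatenate them.

By Lemma 4.5(b), the result is a continuous function $\Gamma:[0,D]\to[1-\epsilon,1]$. Every piece has length at least $\ln2-\kappa\ge12\kappa$. Since $k^*W/4\ge\max\{2,mW/8\}$, we have

$$D\ge0.9\ln(k^*W/4)\ge\tfrac15\ln(mW).$$

We claim that $\Gamma(u+3\kappa)-\Gamma(u)$ never vanishes. If both arguments lie in one piece, this is Lemma 4.4. Otherwise they correspond to a coefficient $a$ in piece $k$ and a coefficient $b$ in piece $2k$, with $\ln(4/a)+\ln(b/b_{2k})=3\kappa$. Then $\ln(2b/a)\ge2\kappa$, and Lemma 4.5(a) applies.

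By continuity, the difference has constant sign. Sum it over $u=0,3\kappa,6\kappa,\dots$. A piece of length $\Lambda$ contains at least $\Lambda/(3\kappa)-2\ge\Lambda/(6\kappa)$ whole steps, and each contributes at least $\Delta$ in absolute value. Thus $D\Delta/(6\kappa)\le\epsilon$, which gives

$$T+1\ge\frac1\gamma\ge\frac{\ln(n/40)\ln(mW)}{3360\,\epsilon^2}.$$

The right side exceeds 22 under our hypotheses, and Theorem 2.2 follows. □

## 5. PROOF OF THEOREM 2.3

Let $G(x)$ denote one round of Figure 2, and let $\beta=(\sqrt\tau-1)/(\sqrt\tau+1)$. Agent $j$ keeps a register $q_j$ and sets

$$q_j'=\ln G_j(x),\qquad x_j'=\exp\Big(q_j'+\beta\eta\tanh\frac{q_j'-q_j}\eta\Big).$$

Here $0<\eta\le1/(4\tau)$ depends only on $m,n,W,\epsilon$ and is chosen below. Lemma 3.1 shows that $x'$ is feasible.

**Linearization.** Use the inner product $\langle u,v\rangle=\mathbb E[u_Jv_J]$, and let $u=\ln x-\ln\hat x$. By (4), near $\hat x$,

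$$\ln G(x)-\ln\hat x=Su+O(\|u\|^2),\qquad S=\theta(\mathrm{Id}-M),\qquad (Mu)_J=\mathbb E\big[\mathbb E[u_J\mid I]\ \big|\ J\big].$$

The operator $M$ is self-adjoint, and $\langle u,Mu\rangle=\mathbb E[(\mathbb E[u_J\mid I])^2]\in[0,\|u\|^2]$. So $S$ is self-adjoint with spectrum in $[0,\theta]$.

**Convergence.** Write $v=q-\ln\hat x$ and $b=\ln x-q$, so that $u=v+b$. Then $v'=Su+O(\|u\|^2)$ and $\|b'\|\le\beta\|v'-v\|$. Put $H=\mathrm{Id}-S$ and

$$Q=\langle v,Hv\rangle+\|b\|^2.$$

Up to terms of third order in $(v,b)$, the next value $Q'$ is at most $Q_1=\langle Su,HSu\rangle+\beta^2\|Su-v\|^2$. Expanding in an eigenbasis of $S$ gives

$$Q-Q_1=\langle b,Hb\rangle+\langle u,SH^2u\rangle+(1-\beta^2)\|Su-v\|^2.$$

This form is non-negative. It vanishes only if $b=0$ and $Sv=v$, and hence only at $0$. So there are $c,Q_0>0$ such that $Q\le Q_0$ implies $Q'\le(1-c)Q$.

The instances form finitely many compact sets, one for each pattern of zeros. On each of them $\hat x$ is continuous and exceeds $\delta\mathbb 1$. Hence $c$ and $Q_0$ can be chosen independently of the instance.

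By Theorem 2.1, the iterates of $G$ come within any prescribed distance of $\hat x$ after a number of rounds that is independent of the instance and the start. Whatever the registers contain, our rule differs from $G$ by a factor within $e^{\pm\eta}$ in each coordinate, and $|b_j|\le\eta$ after each round. By uniform continuity, a small enough $\eta$ ensures $Q\le Q_0$ after a fixed number of rounds. Thus all runs from feasible starts converge, uniformly, to $(\hat x,\ln\hat x)$.

**Rate.** At this point the linearized rule is $v'=S(v+b)$, $b'=\beta(v'-v)$. An eigenvalue $\lambda\in[0,\theta]$ of $S$ gives the characteristic polynomial

$$\zeta^2-\lambda(1+\beta)\zeta+\lambda\beta.$$

Since $\theta=4\beta/(1+\beta)^2$, its discriminant is non-positive. Both roots have modulus

$$\sqrt{\lambda\beta}\le1-1/\sqrt\tau<e^{-1/\sqrt\tau}.$$

Near the fixed point a round therefore contracts a suitable norm by the factor $e^{-1/\sqrt\tau}$. Together with uniform convergence, this gives (1) with $T=\sqrt\tau$. □

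## 6. PROOF OF THEOREM 2.4

### 6.1 The algorithm

In this section let

$$\alpha=\frac\epsilon{4\ln(2m)},\quad p=1+\frac{4\ln(2nW^2)}\epsilon,\quad\tau=1+\frac p\alpha,\quad\theta=1-\frac1\tau,\quad\delta=(2mW)^{-\tau}.$$

Write $c_j=A_j^\top y$ for the coverage of constraint $j$. Agent $i$ computes

$$g_i=\sum_jA_{ij}\max\{1/2,c_j\}^{-p},\qquad\bar y_i=y_ig_i^{1/p},\qquad y_i'=\max\{\delta,\ 2^{1-\theta}\bar y_i^{\,\theta}\}.$$

Let $y$ be feasible. If $A_{ij}\ne0$, then $\bar y_i\ge y_i/c_j$, so $\bar y$ is feasible. Also $\bar y_i^{\,p}\le\sum_{j:A_{ij}\ne0}A_{ij}^{1-p}\le n\le2^p$. Hence $\bar y\le y'\le2\cdot\mathbb 1$, and $y'$ lies in

$$K=\{y\mid\delta\mathbb 1\le y\le2\cdot\mathbb 1,\ A^\top y\ge\mathbb 1\}.$$

On $K$ we have $\bar y_i\ge\delta/(2mW)$, which gives $2^{1-\theta}\bar y_i^{\,\theta}>\delta$. So both maxima are attained strictly by their second argument on $K$, and the rule is smooth.

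**Convergence.** Consider the strictly convex potential

$$\Psi(y)=\sum_i\frac{2^{-\alpha}y_i^{1+\alpha}}{1+\alpha}+\sum_j\frac{(A_j^\top y)^{1-p}}{p-1}.$$

For $y\in K$ and $z>0$, Jensen's inequality with weights $A_{ij}y_i/c_j$ gives

$$\Psi(z)\le\sum_i\left(\frac{2^{-\alpha}z_i^{1+\alpha}}{1+\alpha}+\frac{g_iy_i^pz_i^{1-p}}{p-1}\right),$$

with equality at $z=y$. The unique minimizer of the right side is $z=y'$. So $\Psi$ strictly decreases unless $y$ is fixed.

A fixed point satisfies $g_i=(y_i/2)^\alpha$, which says that $\nabla\Psi(y)=0$. There is therefore exactly one fixed point $\hat y$ in $K$, the minimizer of $\Psi$ on $K$. By compactness, every run converges to it. By Dini's theorem applied to $\Psi(y(t))$, the convergence is uniform.

As in Section 5, the Jacobian at $\hat y$ in logarithmic coordinates is $\theta(\mathrm{Id}-M)$. Here $M$ conditions first on the constraint and then on the agent, under the distribution proportional to $\hat y_iA_{ij}\hat c_j^{-p}$. The spectral radius is at most $\theta<e^{-1/\tau}$, which gives the rate in (1) with $T=\tau$.

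**Approximation.** Put $Y=\mathbb 1\cdot\hat y\ge1/W$ and $x_j=\hat c_j^{-p}$. Then $A_ix=(\hat y_i/2)^\alpha\le(Y/2)^\alpha$, so

$$\mathbb 1\cdot x\le(Y/2)^\alpha\,\mathrm{OPT}.$$

Let $Z=\sum_j\hat c_j^{1-p}=2^{-\alpha}\sum_i\hat y_i^{1+\alpha}$. Two uses of the power mean inequality give

$$Z\ge Y\Big(\frac Y{2m}\Big)^\alpha\ge\frac1{2W^2},\qquad \mathbb 1\cdot x\ge Z\Big(\frac Zn\Big)^{1/(p-1)}\ge e^{-\epsilon/4}Z.$$

Combining these bounds, $Y\le m^\alpha e^{\epsilon/4}\,\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}$.

### 6.2 The lower bound

Use Section 4 with $k$ identical covering constraints, with coverage in place of load, and with $\ell\in[1,2]$ in the definition of a rest state. Three changes are needed.

1. In Lemma 4.1(b), near-optimality reads $\ell\sum_is_i\,a_{\max}/a_i\le1+\epsilon$. So $\ell\in[1,1+\epsilon]$, and a share of $1/6$ forces $a>e^{-\kappa}a_{\max}$.
2. In Lemma 4.2, group $q$ receives the coefficient $ae^{u_0-u_q}$.
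3. In Lemma 4.5, $\mathrm{OPT}=\min\{1/b,2/a\}$, and the two endpoint inequalities for $s$ are exchanged.

All limits used in the proof have coordinates at most $1+\epsilon$. They and their small feasible perturbations are therefore admissible starts. The remaining steps are unchanged. □

## 7. CONCLUSIONS

For deterministic, anonymous, synchronous algorithms with smooth rules, the optimal stateless forgetting time for packing is $\Theta(\ln n\,\ln(mW)/\epsilon^2)$ in the parameter range of Theorem 2.2. One register per agent gives a quadratic improvement.

Several questions remain open:

- Does the lower bound hold for rules that are merely continuous?
- What is the answer for $0/1$ matrices, where our continuous deformation of the coefficients is unavailable?
- Can the rates in Theorems 2.3 and 2.4 be attained with a polynomial constant $C$, as in Theorem 2.1?
- Can the same forgetting time be achieved under asynchronous schedules?
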